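# Persistent nonconvergence of the limited-memory Riemannian SR1 trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited-memory symmetric rank-one trust-region method of Huang, Absil and Gallivan (LRTR-SR1), with exact subproblem solutions, is shown to converge to nonstationary points for a nonempty open set of objective functions and initial iterates. The functions are strongly convex on a ball containing the initial sublevel set, with condition number below 13, and openness refers to the $C^3$ topology. Two parameter regimes are covered, both with a small skipping threshold. The first has memory two, the radius factors $1/4$ and $2$ of the original experiments, and an acceptance threshold at or just below $0.1$. The second has any memory $m\ge2$, any contraction factor in $[1/2,1)$, and an expansion factor close to one. For small initial radii, the result holds on every manifold of dimension at least three, for every retraction and every isometric vector transport that agrees with parallel translation to first order. In Euclidean space the initial radius is arbitrary and the objective can be a strongly convex polynomial.

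**Key words:** Riemannian optimization; symmetric rank-one update; limited memory; trust region; counterexample

**Mathematics Subject Classification:** 65K05, 90C48, 90C53

## 1 Introduction

Let $f$ be a smooth function on a $d$-dimensional Riemannian manifold $\mathcal M$. For the problem
$$\min_{x\in\mathcal M}f(x),$$
Huang, Absil and Gallivan [HAG15] proposed a trust-region method based on the symmetric rank-one (SR1) update, together with a limited-memory version, LRTR-SR1. Their global convergence theorem [HAG15, Theorem 3.1] assumes that the Hessian approximations are bounded. We ask whether this assumption can be dropped for LRTR-SR1, at least for generic strongly convex functions or for almost every initial iterate.

There are reasons to expect so. Trust-region methods tolerate linear growth of the model Hessians [Pow84]. Limited-memory SR1 matrices are controlled by the initial matrix when every denominator in their construction is safeguarded; see, e.g., [DHKO26, Proposition 3.2]. A restarted variant of LRTR-SR1 has a global convergence theory [HG22].

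LRTR-SR1 itself tests each pair only once, and then rebuilds its matrix with a new scaling. The earlier observation closest to this paper is due to Erway et al. [EGMO20, Lemma 2]: the matrix has a pole when the scaling meets the least generalized eigenvalue of the stored data. Such a coincidence would have to recur indefinitely, with increasing precision, to prevent convergence. One would expect a small perturbation of the problem to destroy it.

Counterexamples for other quasi-Newton methods on smooth functions typically prescribe one trajectory and interpolate a function along it; see [Dai02, Mas04] for BFGS and [LWWZY26] for DFP. Asl and Overton [AO21] obtain failure of scaled memoryless BFGS from an open set of initial iterates, but for a nonsmooth function. We know of no earlier example in which the failure of a limited-memory SR1 method survives every small perturbation of the problem.

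In this paper we construct such examples. The subproblems are solved exactly, which is practical for these matrices [BEM17], and the skipping threshold is small. The parameters belong to one of two regimes:

- memory $m=2$, with the radius factors used in [HAG15, §5] and an acceptance threshold at or just below the value used there;
- any memory $m\ge2$, with contraction factor in $[1/2,1)$ and expansion factor close enough to one.

The remaining hypotheses concern the geometry: $d\ge3$, the transport agrees with parallel translation to first order, and the initial radius is small unless the setting is Euclidean. Theorem 3.8 gives the precise statement.

In these examples the pole attracts the iteration. Near a certain hypersurface, the model acquires a spurious negative eigenvalue whose size is inversely proportional to the distance from the hypersurface. The radius rule then keeps the steps proportional to that distance, so the iterates approach the hypersurface and never cross it. For $d=3$ its equation is
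$$\operatorname{tr}H=2\,\|Hg\|^2/\langle g,Hg\rangle,\qquad g=\operatorname{grad}f,\quad H=\operatorname{Hess}f.$$

Section 2 recalls the method. Section 3 contains the construction and its analysis. Section 4 discusses the scope of the result.

## 2 The limited-memory SR1 trust-region method

Algorithm 1 is [HAG15, Algorithm 2] with exact subproblem solutions. It uses a retraction $R$ and an isometric vector transport $\mathcal T$, both smooth.

**Algorithm 1 (LRTR-SR1).** Choose $x_0$, $\Delta_0>0$, a memory size $m$, $\nu\in(0,1)$, $c\in(0,0.1]$ and $0<\tau_1<1<\tau_2$. Start with an empty memory. At the iterate $x$, with radius $\Delta$:

1. If the memory is empty, set $B=I$. Otherwise let $(s_1,y_1),\dots,(s_l,y_l)$ be the stored pairs, oldest first. In an orthonormal basis, set
$$\gamma=\frac{y_l^Ty_l}{s_l^Ty_l},\qquad B=\gamma I+UM^{-1}U^T,\tag{1}$$
where $U$ has columns $U_j=y_j-\gamma s_j$ and $M_{ij}=M_{ji}=s_i^TU_j$ for $i\ge j$.
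2. Let $s$ be a global minimizer of $q(s)=\langle\operatorname{grad}f(x),s\rangle+\frac12\langle s,Bs\rangle$ subject to $\|s\|\le\Delta$.
3. Set $\rho=(f(R_x(s))-f(x))/q(s)$ and $y=\mathcal T_s^{-1}\operatorname{grad}f(R_x(s))-\operatorname{grad}f(x)$.
4. If $|\langle s,y-Bs\rangle|\ge\nu\|s\|\|y-Bs\|$, store $(s,y)$, keeping the $m$ newest pairs.
5. If $\rho>c$, move to $R_x(s)$ and transport the memory by $\mathcal T_s$.
6. Multiply $\Delta$ by $\tau_2$ if $\rho>3/4$ and $\|s\|\ge0.8\Delta$. Multiply it by $\tau_1$ if $\rho<0.1$.

We allow $c=0.1$ because the experiments of [HAG15] use this value.

### 2.1 A guide to Algorithm 1

Formula (1) is the compact representation of [BNS94]. It gives $Bs_l=y_l$. It is unchanged when a pair is rescaled, so we work with normalized pairs $(u,v)=(s,y)/\|s\|$. It is also unchanged by column operations on $U$ accompanied by the corresponding congruence of $M$.

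We will repeatedly *eliminate* a set $I$ of columns. If $J$ is the complementary set, then
$$UM^{-1}U^T=U_IM_{II}^{-1}U_I^T+\hat U\hat M^{-1}\hat U^T,\tag{2}$$
where $\hat U=U_J-U_IM_{II}^{-1}M_{IJ}$ and $\hat M=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}$. The matrix $M$ is invertible whenever $M_{II}$ and $\hat M$ are.

By [MS83], a feasible $s$ solves the subproblem if and only if there is $\mu\ge0$ with
$$(B+\mu I)s=-\operatorname{grad}f(x),\qquad B+\mu I\succeq0,\qquad\mu(\Delta-\|s\|)=0.\tag{3}$$
The solution is unique if $B+\mu I\succ0$.

### 2.2 Representation of tangent vectors

We choose an orthonormal frame at $x_0$ and transport it along the accepted steps. Stored vectors then have constant coordinates. We write $g$ and $H$ for the gradient and Hessian in this frame, and put $e=-g/\|g\|$. A subscript $+$ denotes values after an accepted step. In particular, $g_+=g+y$.

Multiplying the metric and $f$ by $r^2$, and $\Delta_0$ by $r$, leaves the iterates unchanged. By the *Euclidean setting* we mean $\mathbb R^d$ with $R_x(s)=x+s$ and the identity transport.

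## 3 Nonconvergence analysis of LRTR-SR1

### 3.1 Notation and standing assumptions

**Assumption 3.1.** We have $d\ge3$, and $\mathcal T_s$ differs by $O(\|s\|^2)$ from parallel translation along $t\mapsto R_x(ts)$, $0\le t\le1$.

The transport condition holds in the Euclidean setting and for the transport on the sphere in [HAG15, §5].

**Assumption 3.2.** One of the following holds:

- **(A)** $m=2$, $\tau_1=1/4$ and $\tau_2=2$.
- **(B)** $m\ge2$, $1/2\le\tau_1<1$ and $c<0.1$.

The construction has a small parameter $h>0$. In regime (A), put $\kappa=2/5$ and $\eta=8/(9\sqrt{18})$. In regime (B), put $\kappa=0$ and suppose $\tau_2\le1+h$; a number $\eta\in(-1,0)$ will be chosen in Lemma 3.6. Define
$$K=\kappa+\tfrac12,\qquad\beta=\tfrac12+2h^2,\qquad\gamma_*=1+2h^2,\qquad\xi=\frac1{2h},$$
$$\lambda=-\frac{K^2\eta+2K\kappa\xi}{1+\xi^2},\qquad\theta=K(\beta+\kappa)+\lambda\xi,\qquad H_*=\begin{pmatrix}1&h&h\\h&\beta&\kappa\\h&\kappa&\beta\end{pmatrix}\oplus\gamma_*I_{d-3}.$$
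The model objective is
$$F(\zeta)=-\zeta_1+\tfrac12\zeta^TH_*\zeta+\tfrac13Kh^2\zeta_1^3+\theta\zeta_1\zeta_2\zeta_3+\lambda\zeta_2\zeta_3(\zeta_2+\zeta_3).$$
It is symmetric in $\zeta_2$ and $\zeta_3$, so every statement below also holds with these indices exchanged. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $T[p]$ be the derivative of $\nabla^2F$ along $p$. Then
$$\begin{aligned}&T[e_1]e_1=2Kh^2e_1,\\&T[p]u\in2Kh^2(e_1^Tp)(e_1^Tu)e_1+\mathbb Re_3\quad\text{for }p,u\in\operatorname{span}(e_1,e_2).\end{aligned}\tag{4}$$

Until Section 3.4 we work under the following *local hypotheses*, with $\varepsilon$ small compared with $h$:

- In a chart, the metric, retraction and transport are $\varepsilon$-close in $C^3$ to the Euclidean ones.
- The function $f$ is $\varepsilon$-close in $C^3$ to $F$ on a region containing the trial curves.
- The initial frame is $\varepsilon$-close to the coordinate frame.
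- The radius, the distance to the origin and the length of the path travelled are at most $\varepsilon$.
- In regime (A), $c\ge0.1-\varepsilon$.

Constants in $O(\cdot)$ may depend on $d,m,\tau_1$, but not on $h,\eta,\varepsilon$ or the iteration. Constants in $O_h(\cdot)$ may also depend on $h$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $h$ fixed, uniformly in the iteration.

We have $(g,H)=(-e_1,H_*)+o(1)$ and
$$\begin{aligned}y&=Hs+\tfrac12T[s]s+o(\|s\|^2),\\H_+&=H+T[s]+o(\|s\|),\\f(R_x(s))-f(x)&=g^Ts+O(\|s\|^2).\end{aligned}\tag{5}$$
Indeed, by Assumption 3.1 the derivative of $y$ at $s=0$ is exactly $H$. The second derivative of $y$ and the first derivative of $H_+$ are within $o(1)$ of their Euclidean values for $F$. Taylor's theorem gives (5).

### 3.2 The resonance functions

For $(g,H)$ near $(-e_1,H_*)$, define
$$\Gamma=\frac{\|He\|^2}{e^THe},\qquad C=H-\Gamma I,\qquad\hat C=C-\frac{Cee^TC}{e^TCe}.$$
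Note that $\hat Ce=0$. At $(-e_1,H_*)$,
$$\Gamma=\gamma_*,\qquad Ce=-2h^2e_1+h(e_2+e_3),\qquad\hat C=K(e_2e_3^T+e_3e_2^T).\tag{6}$$
Let $W\perp e$ be the invariant plane of $\hat C$ for the two eigenvalues near $\pm K$. If $\bar z$ is the normalized projection of a vector $z$ on $W$, put
$$\psi(z)=-\bar z^T\hat C\bar z/K^2,\qquad\sigma=-\operatorname{tr}(\hat C|_W)/K^2.$$
These are smooth functions, and $\psi(n)+\psi(\bar n)=\sigma$ for every orthonormal basis $n,\bar n$ of $W$. The hypersurface described in the introduction is $\{\sigma=0\}$.

The next lemma explains the cubic terms of $F$.

**Lemma 3.1.** *Fix a unit vector $z=ae_1+be_2+o(1)$ with $|b|\ge0.7$. Consider at most $m$ accepted steps of length $O(\Delta)$, with sum $\zeta_1e_1+\zeta_2e_2+o(\Delta)$. They change $\sigma$ and $\psi(z)$ by*
$$-\frac{6h^2+8h^4}{K}\,\zeta_1+o(\Delta)\qquad\text{and}\qquad-\Big(\eta+\frac{2\kappa a}{Kb}\Big)\zeta_2+O(h\Delta),$$
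*respectively. Moreover, adding $O(h^2\Delta)e_1e_1^T$ to $H$ changes $\psi(z)$ by $O(h^2\Delta)$ and $W$ by $o(\Delta)$.*

*Proof.* By (5) and smoothness, it suffices to differentiate at $(-e_1,H_*)$, with $z=ae_1+be_2$. The perturbations involve only the first three coordinates, so we may take $d=3$ and $W=e^\perp$.

Since $\|Ce\|^2=-\Gamma e^TCe$, we have $K^2\sigma=2\Gamma-\operatorname{tr}H$. Also, $z^T\hat Cz$ is the stationary value in $t$ of $(z+te)^TC(z+te)$. At the base point this value is zero. It is attained at $z+te=b(\xi e_1+e_2)$, and $C(\xi e_1+e_2)=Ke_3$. Denoting derivatives by dots, we obtain
$$\dot\Gamma=2Kh(e_2+e_3)^T\dot e+(1-2h^2)\dot H_{11}+2h(\dot H_{12}+\dot H_{13}),\tag{7}$$
$$K^2\dot\psi=(1+\xi^2)\dot\Gamma-2K(\xi-a/b)\,e_3^T\dot e-(\xi e_1+e_2)^T\dot H(\xi e_1+e_2).$$

Along $e_1$ we have $\dot e=-h(e_2+e_3)$ and $\dot H=T[e_1]$. Hence $\dot\Gamma=-2Kh^2-4Kh^4$ and $\operatorname{tr}\dot H=2Kh^2$. The three terms of $K^2\dot\psi$ sum to $-K/2+K-K/2+O(h)=O(h)$.

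Along $e_2$ we have $\dot e=-\beta e_2-\kappa e_3$ and $\dot H=T[e_2]$. Hence $\dot\Gamma=\lambda$ and $\operatorname{tr}\dot H=2\lambda$, so $\dot\sigma=0$. By the choice of $\lambda$, $K^2\dot\psi=-K^2\eta-2K\kappa a/b$.

Finally, $\dot e=0$ and $\dot H=e_1e_1^T$ leave $W$ fixed and give $K^2\dot\psi=\frac12-2h^2$. □

### 3.3 The iteration near the resonance

In the runs considered, every step lies on the trust-region boundary and is stored. The steps in memory therefore have lengths comparable to $\Delta$. Two kinds of pairs occur.

- A *gradient pair* comes from an accepted step and satisfies $u=e_++O_h(\Delta^2)$.
- A *transversal pair of type* $i\in\{2,3\}$ has direction $z=ae_1+be_i+o(1)$, with $0.02\le a\le0.7$ and $b<0$. In addition, $z$ lies within $O_h(\Delta)$ of $\mathbb Re\oplus W$.

A memory is *regular* if it consists of at least one gradient pair and at most two transversal pairs, the latter nonadjacent and of different types. It is *resonant* if, in addition, it has exactly one transversal pair and this pair is not the newest.

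Measure positions by summing accepted steps in the moving frame. Let $p_j$ be the position of the midpoint of the $j$th stored step relative to the current iterate, and put $t_j=e_1^Tp_j$. By (5),
$$v_j=(H+T[p_j])u_j+o(\Delta).\tag{8}$$
From one gradient pair to the next, $t_j$ increases by at least $1-o(1)$ times the mean of their lengths.

The next lemma covers the iterations at which the model is harmless.

**Lemma 3.2.** *There is $\nu_0\in(0,h]$, independent of $\varepsilon$, with the following property. If $\nu\le\nu_0$ and the memory is regular but not resonant, then $B$ is well defined and $B=O_h(1)$. The next step is accepted, enlarges the radius, and is stored as a gradient pair.*

*Proof.* Retain the columns of the transversal pairs and of the newest gradient pair. Replace the other columns by the differences of consecutive gradient columns. These differences are $O(\Delta)$. By (4) and (8), their block of $M$ is
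$$2Kh^2\operatorname{diag}(\text{increments of }t_j)+o(\Delta),$$
and the mixed blocks are $O(\Delta)$.

Up to $o(1)$, the retained directions form a uniformly conditioned basis of $\mathbb Re_1$, $\operatorname{span}(e_1,e_i)$ or $\operatorname{span}(e_1,e_2,e_3)$. The last case requires $m\ge3$, so that $\kappa=0$. The retained block of $M$ represents $H_*-\gamma I$ on this space, up to $o(1)$. We check that it is uniformly invertible.

If the newest pair is transversal, then
$$\gamma=\frac{a^2+(\frac14+\kappa^2)b^2}{a^2+\frac12b^2}+O(h)$$
lies in a fixed compact subinterval of $(\frac12,1)$. The eigenvalues of the relevant compressions of $H_*$ are $\frac12+O(h)$ and $1+O(h)$. If the newest pair is a gradient pair, then $\gamma=\gamma_*+o(1)$ and the space has dimension one or three. By (6), the determinant of $H_*-\gamma_*I$ on it is $-2h^2$ or $2h^2K^2$.

Thus $M$ is invertible. The difference block of its inverse is $O_h(1/\Delta)$, and the other blocks are $O_h(1)$. By (2), $B=O_h(1)$, and the difference columns contribute only $O_h(\Delta)$ to $B$.

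We claim that the newest gradient pair $(u',v')$ satisfies
$$Bu'-v'=O_h(\Delta),\qquad u'^T(Bu'-v')=O_h(\Delta^2).\tag{9}$$
Both quantities vanish if this pair is last in the memory. Otherwise it is next to last. Let $\iota$ be the last coordinate vector of $\mathbb R^l$, and put $\varrho=u'^Tv_l-u_l^Tv'=O(\Delta)$. By (1), the two quantities equal $\varrho UM^{-1}\iota$ and $\varrho^2\iota^TM^{-1}\iota$. This proves (9).

The rest of the proof uses only (8), (9) and the bound on $B$. By (3), the next step lies on the boundary and has direction $u=e+O_h(\Delta)$. Hence $\rho=1+o(1)$. Let $t$ and $t'$ be the values of $t_j$ for the new pair $(u,v)$ and for $(u',v')$. Since $u-u'$ and $(H-B)u'$ are $O_h(\Delta)$, we get
$$v-Bu=O_h(\Delta),\qquad u^T(v-Bu)=2Kh^2(t-t')+o(\Delta).$$
The storage test therefore succeeds if $\nu_0$ is small enough. Finally, (3) gives $\mu s=-g_++(y-Bs)$, so $u=e_++O_h(\Delta^2)$. □

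This proof needs only $u=e_++O(\Delta)$ for the older gradient pairs. The constant in the definition of a gradient pair therefore does not deteriorate along the run.

For a resonant memory, number the gradient pairs $1,\dots,r$ in order. Let $\ell_j$ be their step lengths, and put
$$E=\sum_{j<r}\frac{(\ell_{j+1}-\ell_j)^2}{4(t_{j+1}-t_j)}\ge0.$$
Thus $E=0$ when $m=2$. The next lemma shows that, to leading order, the older gradient pairs affect the pole only through $E$.

**Lemma 3.3.** *Let the memory be resonant, with transversal direction $z$ of type 2. Suppose that $\psi(z)\ge\Delta/100$ and $\psi(z)=O(\Delta)$. Let $n\in W$ be the unit vector near $e_3$ that is orthogonal to $z$. Then $B$ is well defined and*
$$B=A-\frac{nn^T}{\varphi},\qquad A=H+O(h),\qquad n^TAe\ge h/2,\tag{10}$$
*where $\varphi=\psi(z)+E+O(h\Delta)$.*

*Proof.* By the last part of Lemma 3.1, we may replace $H$ by $H+2Kh^2t_re_1e_1^T$ in the definitions of Section 3.2. Then $\gamma=\Gamma+o(\Delta)$ and $U_r=Ce+o(\Delta)$.

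All steps in memory lie in $\operatorname{span}(e_1,e_2)$ up to $o(\Delta)$. By (4) and (8), for every stored pair, and for $i$ not older than $j$,
$$U_j=Cu_j+\epsilon_je_1+O(\Delta)e_3+o(\Delta),\qquad M_{ij}=u_i^TCu_j+\epsilon_je_1^Tu_i+o(\Delta),$$
where $\epsilon_j=2Kh^2(t_j-t_r)e_1^Tu_j$.

Eliminate the newest column. Together with $\gamma I$, it contributes $H-\hat C+o(1)$ to $B$. The remaining data are
$$\hat U_j=\hat Cu_j+\epsilon_j\xi(e_2+e_3)+O(\Delta)e_3+o(\Delta),$$
$$\hat M_{ij}=u_i^T\hat Cu_j+\epsilon_je_1^Tu_i-\epsilon_j\pi_i-\epsilon_i\pi_j+o(\Delta).$$
Here $\pi_j=e^TCu_j/e^TCe$ equals $1+o(1)$ for a gradient pair and $a-\xi b+o(1)$ for $z$.

Let $\bar n\in W$ be the unit vector near $e_2$ that is orthogonal to $n$. On $W^\perp$ we have $\hat C=o(1)$, and $\hat Ce=0$. The transversal column therefore satisfies
$$\hat U_z=bK\big[(1+o(1))n-(K\psi(z)+O(h\Delta))\bar n\big]+o(\Delta),\qquad\hat M_{zz}=-b^2K^2\psi(z)+O(h\Delta).$$

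Suppose $r>1$. Then we are in regime (B), so $\kappa=0$ and $K=\frac12$. For a gradient pair $j<r$, we have $e_3^T(u_j-e)=-h(t_j+\ell_j/2)+o(\Delta)$. Also $t_r=-\ell_r/2+o(\Delta)$. With $d_j=(\ell_r-\ell_j)/2$, this gives
$$\hat U_j=Khd_j\bar n+O(\Delta)n+o(\Delta),\qquad\hat M_{zj}=bKhd_j+O(h^2\Delta),$$
$$\hat M_{ij}=2Kh^2G_{ij}+o(\Delta),\qquad G_{ij}=t_r-t_{\max(i,j)}\quad(i,j<r).$$
Taking consecutive differences diagonalizes $G$. It follows that $G^{-1}=O(1/\Delta)$ and, since $d_r=0$,
$$\sum_{i,j<r}d_i(G^{-1})_{ij}d_j=\sum_{j<r}\frac{(d_j-d_{j+1})^2}{t_{j+1}-t_j}=E.$$
Eliminating these columns thus replaces $\psi(z)$ by $\psi(z)+E$ in both $\hat U_z$ and $\hat M_{zz}$, with errors of the same orders.

For every $r\ge1$, the remaining rank-one term is now
$$-\frac{nn^T}{\psi(z)+E+O(h\Delta)}+(K+O(h))(n\bar n^T+\bar nn^T)+o(1).$$
Its second part cancels $-\hat C$ up to $O(h)$. The resulting $A$ satisfies $n^TAe=h+o(1)$. □

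We turn to the step produced by a matrix of the form (10).

**Lemma 3.4.** *Suppose (10) holds with a unit vector $n\in W$, $n=e_i+o(1)$, $i\in\{2,3\}$. Suppose that $w=\Delta/\varphi\in[3/2,40]$ and $\nu\le\nu_0$. Then the step is stored as a transversal pair of type $i$, and its direction $z$ satisfies*
$$a=\frac1w+o(1),\qquad\psi(z)=\psi(n)+\frac{2\kappa}K\varphi+O(h\Delta).$$
*Moreover, $\rho=2/(1+w^2)+o(1)<3/4$.*

*Proof.* By (3), $\mu\ge1/\varphi-O(1)$, so $s=\Delta z$ with $\|z\|=1$. Write $z=ae+bn+z^\perp$, with $z^\perp$ orthogonal to $e$ and $n$. The components of (3) are
$$\mu a=\|g\|/\Delta-e^TAz,\qquad\mu z^\perp=-(Az)^\perp,\qquad(\mu-1/\varphi)b=-n^TAz.$$
The first two give $0<a\le1/w+o(1)$ and $z^\perp=O(\Delta)$, so $|b|>0.7$. The third then gives $\mu=1/\varphi+O(1)$, and hence $a=1/w+o(1)$.

Reversing the sign of $b$ cannot lower the model, so $b\,n^TA(ae+z^\perp)\le0$. Since $n^TAe\ge h/2$, this forces $b<0$.

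Let $\bar n$ complete $n$ to an orthonormal basis of $W$, with $\bar n^T\hat Cn=K+o(1)$. Then $\bar n^Tz=-\varphi\kappa b+O(h\Delta)$. The formula for $\psi(z)$ follows from
$$\psi(z)=\psi(n)-\frac{2\,\bar n^Tz}{Kb}+o(\Delta).$$

The actual and predicted decreases are $\Delta(a+o(1))$ and $\Delta(a+wb^2/2+o(1))$, which gives $\rho$. Finally, $y-Bs=wbn+O(\Delta)$. The cosine in the storage test is therefore $|b|+o(1)>\nu$. □

In particular, up to $o(1)$, the radius is reduced exactly when $w>\sqrt{19}$.

Call the state of the algorithm *ready* if the following hold:

- The memory is full and its newest pair is a gradient pair.
- Its $m-1$ newest pairs form a regular memory with at most one transversal pair.
- Formula (10) holds with a unit vector $n\in W$, $n=e_i+o(1)$, where $i\in\{2,3\}$ is not the type of that transversal pair.

For a ready state, put $\omega=\sigma-\psi(n)$. The next lemma describes one *cycle*, from one ready state to the next. Primes denote values at the end of the cycle.

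**Lemma 3.5.** *Let $\nu\le\nu_0$. Consider a ready state with $3/2\le\Delta/\varphi\le40$ and $|\sigma|,|\omega|\le\Delta$. The algorithm takes one transversal step, with direction $z$, and then between $1$ and $m-1$ gradient steps, after which the memory is resonant. Put $\chi=1$ if the transversal step is accepted and $\chi=0$ otherwise. Let $\omega'$ be the value of $\psi(z)$ at the end. Then*
$$c_1h^2\Delta\le\sigma-\sigma'\le c_2h^2\Delta,\tag{11}$$
$$\omega'=\sigma-\omega+(1-\chi)\frac{2\kappa}K\varphi+\chi\eta\sqrt{\Delta^2-\varphi^2}+O(h\Delta),\tag{12}$$
*with $c_1,c_2>0$ independent of $h$. If $\omega'\ge\Delta/50$, the new state is ready, its value of $\omega$ is $\omega'$, and*
$$\varphi'=\omega'+E'+O(h\Delta).\tag{13}$$

*Proof.* Apply Lemma 3.4. Then apply Lemma 3.2 at least once, and until any older transversal pair has left the memory. The pair $z$ is still present at that time, since the two transversal pairs are not adjacent.

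The accepted steps sum to $\zeta_1e_1+\chi\Delta b\,e_i+o(\Delta)$, where $\zeta_1$ is positive and comparable to $\Delta$. We have $a\Delta=\varphi+o(\Delta)$ and $b\Delta=-\sqrt{\Delta^2-\varphi^2}+o(\Delta)$. Lemmas 3.1 and 3.4 give (11) and (12), and Lemma 3.3 gives the rest.

The $o(1)$ errors in the directions do not accumulate. Indeed, by (6), a unit vector $n\in W$ with $\psi(n)=O(\Delta)$ is within $o(1)$ of $\pm e_2$ or $\pm e_3$. □

The next lemma shows that the cycles continue forever.

**Lemma 3.6.** *There are $X_0\in[1/3,1]$ and, in regime (B), a choice of $\eta$ such that the following holds for small $h$, then small $\varepsilon$, and $\nu\le\nu_0$. Suppose a ready state satisfies*
$$\Delta/\sigma=2+O(h),\qquad\omega/\sigma=X_0+O(h),\qquad\varphi/\sigma=X_0+O(h).\tag{14}$$
*As long as the local hypotheses hold, every cycle ends in a ready state to which Lemma 3.5 applies, with $0<\sigma\le\Delta\le10\sigma$. The total length of all these steps is $O(\Delta/h^2)$, where $\Delta$ is the radius in (14).*

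*Proof.* The last assertion follows by summing (11). We treat the two regimes separately.

*Regime (A).* Take $X_0=1$. Here $E=0$ and $2\kappa/K=8/9$. Since $c=0.1-o(1)$, acceptance also switches at $w=\sqrt{19}+o(1)$. By the choice of $\eta$, formulas (12) and (13) become
$$\varphi'=\sigma-\varphi+\frac89\min\Big\{\varphi,\sqrt{(\Delta^2-\varphi^2)/18}\Big\}+O(h\Delta).\tag{15}$$
We have $\Delta'=\Delta/2$ if the transversal step reduces the radius, and $\Delta'=2\Delta$ otherwise. We show that a state in the box
$$0.85\le\varphi/\sigma\le1.05,\qquad1.8\le\Delta/\sigma\le5$$
returns to it after one or two cycles. In this box, $1.7\le w\le6$. The decimal bounds below leave room for the errors when $h$ is small.

If the radius is reduced, then $w\ge\sqrt{19}-o(1)$. Hence $\varphi'/\sigma'\in[0.88,0.91]$ and $\Delta'/\sigma'\in[1.85,2.51]$.

Otherwise $w\le\sqrt{19}+o(1)$, so $\Delta\le4.6\sigma$. Formula (15) gives
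$$0.25\sigma\le\varphi'\le0.91\sigma,\qquad\varphi'\le0.15\sigma+0.21\Delta\le0.3\Delta.$$
Thus $6\le\Delta'/\varphi'\le37$, and the following cycle reduces the radius. After that cycle, $\varphi''/\sigma''\in[0.89,0.98]$ and $\Delta''=\Delta$. By (11), $1.8\le\Delta''/\sigma''\le4.7$.

In each case the new value of $\omega$ exceeds $1/50$ of the radius at the start of the cycle, as Lemma 3.5 requires.

*Regime (B).* Put $X=\omega/\sigma$ and $Y=\Delta/\sigma$. We show that every step is accepted. As long as this is so,
$$X'=1-X+\eta\sqrt{Y^2-(\varphi/\sigma)^2}+O(h).$$
If the radius is not reduced, then $Y\le Y'\le Y(1+O(h))$ and $E'=O(h\Delta)$. If it is reduced, then $Y'=\tau_1Y(1+O(h))$ and
$$E'\le\frac{(1-\tau_1)^2}{2(1+\tau_1)}\Delta+O(h\Delta)\le\frac\Delta{12}+O(h\Delta).$$

For $1\le Y\le3$, the map $X\mapsto1-X+\eta\sqrt{Y^2-X^2}$ has a fixed point $X^*(Y)=\frac12+O(|\eta|)$, which is Lipschitz in $Y$. Near this point its derivative lies in $[-1+|\eta|/7,\,0]$. Take $X_0=X^*(2)$ and put $Z=X-X^*(Y)$.

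Call a cycle *quiet* if neither it nor its predecessor reduces the radius. For constants $C_0,C_1$, and for $h\le|\eta|$,
$$|Z'|\le(1-|\eta|/7)|Z|+C_0h\ \text{ in quiet cycles},\qquad|Z'|\le|Z|+C_1|\eta|\ \text{ otherwise}.\tag{16}$$

We prove by induction that $|Z|\le(1+2C_1)|\eta|$, and that $|Z|\le|\eta|$ at the start of each cycle that reduces the radius.

While the first bound holds, $\varphi/\sigma=\frac12+O(|\eta|)$, except just after a reduction, when $\varphi/\sigma$ may be larger. Consequently $Y\le\sqrt{19}/2+O(|\eta|)$, and reductions occur only at $Y=\sqrt{19}/2+O(|\eta|)$. It follows that $1\le Y\le3$ and
$$1.59-O(|\eta|)\le\frac{\sqrt{19}/2}{1+\sqrt{19}/12}-O(|\eta|)\le w\le\sqrt{19}+O(|\eta|).$$
Fix $|\eta|$ small, also in comparison with $0.1-c$ and $1-\tau_1$. Then $\rho>c$, and the hypotheses of Lemma 3.5 hold. Moreover, $Y$ must grow by a fixed factor between two reductions. These are therefore separated by at least a constant multiple of $1/h$ cycles.

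Now take $h$ small compared with $\eta^2$. By (16), quiet cycles preserve the bound $|Z|\le|\eta|$, which holds initially. Each reduction causes two nonquiet cycles, which add at most $2C_1|\eta|$. The following $O(1/|\eta|)$ quiet cycles restore $|Z|\le|\eta|$, and this happens before the next reduction. This closes the induction. □

### 3.4 An open set of nonconvergent problems

It remains to reach (14) from an empty memory. We modify the function near $x_0$ so that the first pair creates the required pole just before it is discarded.

**Lemma 3.7.** *Consider the Euclidean setting, with $h,\varepsilon,\nu$ as in Lemma 3.6. For every sufficiently small $\delta$ there are a smooth $f$ and a point $x_0=O_h(\delta)$ such that:*

1. *The eigenvalues of $\nabla^2f$ lie in a compact subinterval of $(1/11,11/10)$ on all of $\mathbb R^d$.*
2. *With $\Delta_0=\delta$, the first $m$ iterations have invertible matrices $M$, unique subproblem solutions, and strict inequalities in all tests. They end in a ready state satisfying (14).*
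3. *In a ball about the origin that does not depend on $\delta$, we have $f=F$ wherever $e_1^Tx\ge e_1^Tx_1-\delta/4$.*

The pair from the second step will satisfy only $u=e_++O(\delta)$, and we count it as a gradient pair. This is enough for Lemma 3.2, and the pair is discarded before Lemma 3.3 is first used.

*Proof.* Cut off the cubic part of $F$ outside a small ball. This gives a function $f_0$ whose Hessian is within $10^{-3}$ of $H_*$. The eigenvalues of $H_*$ are $1+O(h)$ and $\frac12\pm\kappa+O(h)$. Put $\Delta=\tau_2^m\delta$. By the computation in Lemma 3.1, there is a point $x_1=O_h(\delta)$ on the first axis at which $\sigma=\Delta/2$.

*The first pair.* Take $\alpha=\gamma_*+o(1)$, a vector $N\perp e(x_1)$ of norm $1+o(1)$, and $k>0$ very small compared with $\delta$. Rotate $e(x_1)$ and $N$ in their plane, through an angle $O(k)$, to vectors $u_0$ and $N_k$ such that $g(x_1)-\delta kN_k$ is a negative multiple of $u_0$. Put
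$$v_0=\alpha u_0+kN_k,\qquad x_0=x_1-\delta u_0.$$
We prescribe the gradient $g(x_1)-\delta v_0$ at $x_0$. It is a negative multiple of $u_0$, and by (6) it differs from $\nabla f_0(x_0)$ by a vector $p=O(h\delta)$. Define
$$f(x)=f_0(x)+p^T(x-x_0)\,\Lambda\big((x-x_0)/\delta\big),$$
where $\Lambda$ is a fixed smooth function, equal to one near zero and supported in the ball of radius $1/2$. The added Hessian is $O(h)$, so assertions 1 and 3 hold.

The first step leads to $x_1$ and enlarges the radius. It stores $(u_0,v_0)$, since $\alpha\ne1$ and $k$ is small.

*The next $m-1$ steps.* As $k\to0$, the next matrix tends to $\alpha(I-NN^T/\|N\|^2)$, so the next direction tends to $e(x_1)$. That step is accepted and enlarges the radius. It is stored because $v-Bu=Ce+o(1)$ and $\nu\le h$.

Let $\gamma_j$ be the scaling computed from pair $j\ge1$. As long as these are gradient pairs, (7) and (8) determine $\gamma_j$ up to $o(\delta)$, independently of $\alpha$ and $N$. They also give
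$$\gamma_j-\gamma_{j+1}\ge(4K-2K)h^2\ell_{j+1}-o(\delta)\ge h^2\delta-o(\delta).$$
Let $\alpha_*$ be the resulting first-order value of $\gamma_{m-1}$. We restrict $\alpha$ to the interval $\mathcal I=[\alpha_*-h^2\delta/2,\ \alpha_*+h^2\delta/2]$. Then $\gamma_j\notin\mathcal I$ for $j<m-1$.

Let $S,U,M$ now refer only to pairs $1,\dots,j$, where $S$ has columns $u_i$. Put $L=I-UM^{-1}S^T$ and $r_0=v_0-\gamma_ju_0$. By (2), the full matrix is
$$B=\big(\gamma_jI+UM^{-1}U^T\big)+\frac{(Lr_0)(Lr_0)^T}{\alpha-\gamma_j-r_0^TSM^{-1}S^Tr_0}.\tag{17}$$
By the block estimates in Lemma 3.2, the first term is $H-\hat C+o(1)$. For $j<m-1$ and $k=0$, we have $r_0=(\alpha-\gamma_j)u_0$, and the same estimates show that the second term is well defined and $O_h(\delta)$. Thus $B=O_h(1)$ for small $k$, and $B$ satisfies the newest secant equation. By the last paragraph of the proof of Lemma 3.2, the next pair is a gradient pair.

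By induction we reach $x_m$, with radius $\Delta$ and $\sigma=\Delta/2+O(h^2\Delta)$. All these steps depend continuously on $\alpha\in\mathcal I$.

*The pole.* Let $j=m-1$. We first choose $N$, using the limiting run with $k=0$ and $\alpha=\alpha_*$. Its steps do not depend on $N$.

At $x_m$ put $\varphi=X_0\sigma$. By (6), there is a unit vector $n\in W$ near $e_3$ with $\sigma-\psi(n)=\varphi$. Complete it to an orthonormal basis of $W$ by a vector $\bar n$ near $e_2$. Set
$$\tilde n=n-K\varphi\bar n-te,$$
where $t$ makes $\tilde n$ orthogonal to $u_{m-1}$. Then $t=h\ell_1+o(\delta)$ if $m=2$, and $t=o(\delta)$ otherwise.

The block estimates show that $L=I+O_h(\delta)$ on $e(x_1)^\perp$, and that this restriction varies by only $o(\delta)$ for $\alpha\in\mathcal I$ and small $k$. Also $u_{m-1}^TL=0$, so $L$ maps $e(x_1)^\perp$ onto $u_{m-1}^\perp$. Choose $N$ with $LN=\tilde n$.

For small $k>0$, the intermediate value theorem gives $\alpha\in\mathcal I$ with
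$$\alpha-\gamma_{m-1}=k^2\big(N^TSM^{-1}S^TN-\varphi\big).$$
For fixed $\delta$ and $k\to0$, we then have $r_0/k\to N$, and the denominator in (17), divided by $k^2$, tends to $-\varphi$. Hence, for small $k$,
$$B=H-\hat C-\frac{\tilde n\tilde n^T}\varphi+o(1)=H+\frac t\varphi(ne^T+en^T)-\frac{nn^T}\varphi+o(1).$$
The plane $W$ of the actual run differs from that of the limiting run by $o(\delta)$. Projecting $n$ onto it changes only the $o(1)$ term. This proves (10) and (14). □

We can now state the main result.

**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.2 hold. Let $c\le0.1$ be sufficiently close to $0.1$ in regime (A), and let $\tau_2>1$ be sufficiently close to $1$ in regime (B). Let $\nu>0$ be sufficiently small. Then, for every sufficiently small $\Delta_0$, there are a smooth function $f$, a point $x_0$ and a closed geodesic ball $\mathcal K$ with the following properties.*

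1. *The set $\{f\le f(x_0)\}$ lies in the interior of $\mathcal K$, and the eigenvalues of $\operatorname{Hess}f$ lie in $(1/11,11/10)$ on $\mathcal K$.*
2. *For every objective sufficiently close to $f$ in $C^3(\mathcal K)$ and every initial iterate sufficiently close to $x_0$, Algorithm 1 is well defined and stores every pair. Its iterates converge to a point at which the gradient is nonzero.*

*In the Euclidean setting, $\Delta_0>0$ is arbitrary and the Hessian bounds hold on all of $\mathbb R^d$.*

*Proof.* Choose $\eta$, $h$, $\nu_0$ and $\varepsilon$, in this order, as in Lemma 3.6. We require $\nu\le\nu_0$, with $c\ge0.1-\varepsilon$ in regime (A) and $\tau_2\le1+h$ in regime (B). Apply Lemma 3.7 with $\delta$ so small that $\|x_0\|$ and the length bound $O(\delta/h^2)$ of Lemma 3.6 are much smaller than $\varepsilon$.

By assertion 2 of Lemma 3.7, the first $m$ iterations depend continuously on the objective, the initial iterate, the metric, the retraction and the transport. After any sufficiently small perturbation of these data, they still end in a ready state satisfying (14). Here $n$ is projected onto the perturbed plane $W$, and the constants are enlarged slightly.

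All subsequent trial steps have positive first component, so the trial curves stay in the half-space of assertion 3. The length bound keeps them in the $\varepsilon$-ball. By induction, the local hypotheses hold forever and Lemma 3.6 applies to the whole run. The path has finite length, so the iterates converge. The gradient at the limit has norm $1+o(1)$.

In the Euclidean setting, the scaling of Section 2.2 turns $\delta$ into any prescribed $\Delta_0$.

On a manifold, put $r=\Delta_0/\delta$, divide the metric by $r^2$, and take normal coordinates for the new metric at any point. As $r\to0$, the metric, retraction and transport converge to the Euclidean ones, with all derivatives, on compact sets. Use the function of Lemma 3.7 in these coordinates on a ball $\mathcal K$ whose interior contains its sublevel set. Extend it smoothly with values above $f(x_0)$. For small $r$ the Hessian bounds persist on $\mathcal K$, and the perturbation argument above applies. Scaling back completes the proof. □

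Along these runs, (11) shows that $\sigma$, and with it the radius, tends to zero geometrically. By (10), the matrices $B$ are unbounded.

**Corollary 3.9.** *In the Euclidean setting, with $d\ge3$ and parameters as in Theorem 3.8, there is a strongly convex polynomial on which Algorithm 1 converges to nonstationary points from a nonempty open set of initial iterates.*

*Proof.* After translation and scaling, let $\mathcal K$ be the unit ball. Approximate $f$ in $C^3$ on the ball of radius $2$ by a polynomial, and add $(\|x\|^2/2)^j$. As $j\to\infty$, this convex term tends to zero in $C^3(\mathcal K)$. For large $j$, its Hessian dominates that of the polynomial on $\|x\|\ge2$. The sum is strongly convex, and assertion 2 of Theorem 3.8 applies to it. □

## 4 Conclusion

For LRTR-SR1 with exact subproblem solutions and any memory $m\ge2$, there are admissible parameters for which the boundedness assumption of [HAG15, Theorem 3.1] cannot be removed. It cannot be replaced by strong convexity, by analyticity, by a generic choice of the objective, or by a random initial iterate.

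Memory two is the least for which this can happen on strongly convex functions in the Euclidean setting. For $m=1$, formula (1), when defined, is $\gamma$ times an orthogonal projector, and $\gamma$ is bounded by the Lipschitz constant of the gradient.

The result has several limits. We have not estimated $\nu_0$ or the size of the open sets, so we make no claim about how often the failure occurs in practice. The proof does not cover truncated conjugate gradients, memory $m\ge3$ with $(\tau_1,\tau_2)=(1/4,2)$, or transports by parallelization that violate Assumption 3.1. We do not know whether convergence is generic in those cases.
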